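# The exact limit distribution of the Grenander estimator for grouped data at the critical class width

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-increasing density is estimated by maximum likelihood from counts in equal classes whose width is of order $n^{-1/3}$. At an interior point near which the density has a continuous negative derivative, the limiting distribution depends on a standardized width $c$. This distribution is determined analytically for every $c>0$. It is expressed through one solution of a second order linear differential equation, whose singularities are given by the unique solution of an explicit system of Calogero–Moser type. The dependence on $c$ is governed by the Korteweg–de Vries equation, and the Airy function formula for Chernoff's distribution is recovered as $c\to0$.

*MSC:* 62G07; 62E20; 60G50

*Keywords:* Airy function; Calogero–Moser system; Chernoff's distribution; Counts; Korteweg–de Vries equation; Random walk with parabolic drift

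## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a non-increasing density $f$ on $[0,\infty)$, with empirical distribution function $F_n$. Suppose that the record gives only the number of observations in each class $((k-1)h,kh]$. Among all non-increasing densities, the likelihood is then maximized by the left derivative $\hat f_n$ of the least concave majorant of the points $(kh,F_n(kh))$; see Robertson et al. (1988). This is the estimator of Grenander (1956), applied to grouped data. Without grouping, Prakasa Rao (1969) showed that its error has the limiting distribution of Chernoff (1964). That distribution was computed by Groeneboom (1989) and by Daniels and Skyrme (1985). On a suitable scale its density is $g_0(s)g_0(-s)$, where the two-sided Laplace transform of $g_0$ is $1/\mathrm{Ai}$ and $\mathrm{Ai}$ is the Airy function.

Zhang et al. (2001), working with a piecewise linear variant of $\hat f_n$, found that grouping produces three regimes. The limit is normal for wide classes and Chernoff's for narrow ones, and a new family of distributions appears when $h$ is of order $n^{-1/3}$. Tang et al. (2012) found the same transition for current status data on a grid. They showed that the intermediate family joins the two classical laws, and built confidence intervals for all three regimes from its quantiles.

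Up to scale, the family of Tang et al. is the following. Let $W$ be a two-sided Brownian motion with $W(0)=0$ and $E[(W(t)-W(s))^2]=2|t-s|$, and let
$$Z(t)=W(t)+t^2,\qquad \Lambda_c=c(\mathbb Z+\tfrac12),\qquad c>0.$$
Let $2V_c$ be the slope at $0$ of the greatest convex minorant (GCM) of the points $(t,Z(t))$, $t\in\Lambda_c$. Then $V_c$ is also the limit for $\hat f_n$. The same GCM describes sticky particles started on a lattice with independent normal velocities. Martin and Piasecki (1994) and Frachebourg et al. (2000) reduced that model to two boundary crossing probabilities, and the latter paper evaluates them in the limit $c\to0$. No counterpart of the Airy formula appears to be known for any $c>0$.

In this paper such a formula is found for every $c>0$. Let
$$U(x)=\frac{c^2}{2\sinh^2(cx/2)}.$$
There is exactly one real sequence $\lambda_1>\lambda_2>\cdots$ for which
$$1+\sum_{k\ne j}U'(\lambda_j-\lambda_k)=0,\qquad j=1,2,\dots,\tag{1}$$
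and
$$\sum_{j=1}^\infty e^{c\lambda_j}=\frac{e^{c^3/12}}{2\sqrt\pi\,c^{3/2}}.\tag{2}$$
In the half plane $\operatorname{Re}\lambda>\lambda_1$, the equation
$$\psi''(\lambda)=\{\lambda+Q(\lambda)\}\psi(\lambda),\qquad Q(\lambda)=\sum_{j=1}^\infty U(\lambda-\lambda_j),\tag{3}$$
has exactly one solution which is bounded on some vertical line and satisfies
$$\psi(\lambda)\sim\sqrt\pi\,\lambda^{-1/4}\exp(\tfrac23\lambda^{3/2})\quad\text{as }\lambda\to+\infty.\tag{4}$$
This solution is the two-sided Laplace transform of a positive continuous function $g$, and
$$P\{|V_c-s|\le c/2\}=g(s)g(-s),\qquad s\in\mathbb R.\tag{5}$$

System (1)–(2) is solved in Section 2. The two boundary crossing probabilities are found in Section 3; one of them gives a finite sample formula for the isotonic regression of normal variables with a linear trend. Section 4 contains the proof of (5), the tails of $V_c$ and the joint law of the pieces of the GCM. It is also shown there that the dependence on $c$ is a Korteweg–de Vries (KdV) flow. As $c\to0$, the $\lambda_j$ decrease to the zeros of $\mathrm{Ai}$ and $\psi/\sqrt c\to1/\mathrm{Ai}$.

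The classes have equal widths throughout. The limit for the variant of Zhang et al. involves averages of adjacent values of $W$. These do not form a Markov chain, and that limit is not treated here.

## 2. Spectrum

The numbers $\lambda_j$ are constructed from the eigenvalues of an integral operator. For $t>0$ let
$$T_t(x,y)=\frac1{\sqrt{4\pi t}}\exp\Big\{\frac{t^3}{12}-\frac{t(x+y)}2-\frac{(x-y)^2}{4t}\Big\}
=\int_{\mathbb R} e^{t\xi}\mathrm{Ai}(x+\xi)\mathrm{Ai}(y+\xi)\,d\xi.\tag{6}$$
The second equality is Lemma 2.6 of Okounkov (2002). Write $T=T_c$, and let $K$ be the operator on $L^2(0,\infty)$ with kernel $T$.

Let $\tilde\varphi(\xi)=\int_0^\infty\mathrm{Ai}(x+\xi)\varphi(x)\,dx$. The map $\varphi\mapsto\tilde\varphi$ is an isometry into $L^2(\mathbb R)$, because the Fourier transform of $\mathrm{Ai}$ has modulus one. By (6), $K=A^*A$, where $A\varphi(\xi)=e^{c\xi/2}\tilde\varphi(\xi)$. The squared Hilbert–Schmidt norm of $A$ is
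$$\int_0^\infty T(x,x)\,dx=T(0,0)/c,$$
which is the right side of (2).

So $K$ is positive, injective and of trace class. It has an orthonormal basis of real eigenfunctions $\varphi_j$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots>0$. Define $\lambda_j$ by
$$\mu_j=e^{c\lambda_j}.$$
Then (2) holds. Since $\varphi_j=\mu_j^{-1}K\varphi_j$, each $\varphi_j$ is smooth on $[0,\infty)$, and $\varphi_j$ and $\varphi_j'$ are $O(e^{-cx/2})$ by Schwarz's inequality.

Equations like (1) are known from the motion of the poles of solutions of KdV; see Airault et al. (1977). The proof below rests on a commutation relation with a remainder of rank one, a mechanism familiar from Kazhdan et al. (1978).

**Lemma 2.1.** *The eigenvalues of $K$ are simple, and the signs may be chosen so that $\varphi_j(0)=\sqrt c$ for every $j$. The $\lambda_j$ satisfy* (1).

**Proof.** From (6),
$$(\partial_x+\partial_y)T=-cT,\qquad \partial_xT=-\frac c2T-\frac{x-y}{2c}T.\tag{7}$$
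Let $\varphi$ be any real unit eigenfunction, with eigenvalue $\mu$. Differentiate $\mu\varphi=K\varphi$, use the first identity in (7), and integrate by parts. This gives
$$(\mu-K)\varphi'=-c\mu\varphi+\varphi(0)T(\cdot,0).\tag{8}$$
The inner product of (8) with $\varphi$ is $0=-c\mu+\mu\varphi(0)^2$, so $\varphi(0)^2=c$. An eigenspace of dimension two or more would contain a unit vector vanishing at $0$. Hence the eigenvalues are simple.

Take $\varphi_j(0)=\sqrt c$. Then $\langle\varphi_j',\varphi_j\rangle=-c/2$, and (8) gives
$$\langle\varphi_j',\varphi_k\rangle=\frac{c\mu_k}{\mu_j-\mu_k},\qquad k\ne j.\tag{9}$$
The second identity in (7) gives
$$\mu_j\varphi_j'=-\frac c2\mu_j\varphi_j-\frac1{2c}(\mu_j-K)(x\varphi_j).$$
Let $b_{jk}=\langle x\varphi_j,\varphi_k\rangle$. Taking the inner product with $\varphi_k$ and using (9),
$$b_{jk}=-\frac{2c^2\mu_j\mu_k}{(\mu_j-\mu_k)^2},\qquad k\ne j.\tag{10}$$

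Next, the expansion $x\varphi_j(x)=\sum_kb_{jk}\varphi_k(x)$ converges uniformly on $[0,\infty)$. Indeed, the functions $A\varphi_k/\sqrt{\mu_k}$ are orthonormal. Bessel's inequality for $\xi\mapsto e^{c\xi/2}\mathrm{Ai}(x+\xi)$ therefore gives $\sum_k\mu_k\varphi_k(x)^2\le T(x,x)\le T(0,0)$. Thus
$$\sum_{k>N}\mu_k|\varphi_k(x)|\le\Big\{T(0,0)\sum_{k>N}\mu_k\Big\}^{1/2},$$
while $b_{jk}=O(\mu_k)$ for fixed $j$ by (10). Setting $x=0$ in the expansion shows that $\sum_kb_{jk}=0$.

By this relation and Parseval's identity,
$$-\frac12=\langle x\varphi_j,\varphi_j'\rangle
=\sum_{k\ne j}b_{jk}\Big(\frac{c\mu_k}{\mu_j-\mu_k}+\frac c2\Big)
=-c^3\sum_{k\ne j}\frac{\mu_j\mu_k(\mu_j+\mu_k)}{(\mu_j-\mu_k)^3}.$$
The right side equals $\frac12\sum_{k\neq j}U'(\lambda_j-\lambda_k)$, which proves (1). □

The next result allows the operator to be removed from the final answer.

**Theorem 2.2.** *For every $c>0$, the sequence $(\lambda_j)$ is the only strictly decreasing real sequence satisfying* (1) *and* (2).

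**Proof.** Let $H=-U'$. This function is odd, and $H(x)=2c^3\sum_{m\ge1}m^2e^{-mcx}$ for $x>0$. So $H$ and $-H'$ are positive on $(0,\infty)$ and decay exponentially. Also $H(x)\sim4x^{-3}$ and $-H'(x)\sim12x^{-4}$ as $x\downarrow0$. Below, $a$ and $C$ denote positive constants, which may depend on $c$ and on the solutions considered.

Let $(\ell_j)$ be any solution, and let $d_i=\ell_i-\ell_{i+1}$. The series in (1) converge absolutely by (2). Adding the first $i$ equations gives
$$\sum_{j\le i<k}H(\ell_j-\ell_k)=i.\tag{11}$$
We first show that
$$a\,i^{-1/3}\le d_i\le C\,i^{-1/3}.\tag{12}$$
The lower bound follows from $H(d_i)\le i$. For the upper bound let $y=i^{1/3}d_i$, which is bounded away from zero. At most $r+1$ pairs in (11) have $k-j-1=r$. So the terms with $k\le2i$ contribute at most
$$Ci\sum_{r\ge0}\frac{r+1}{(y+ar)^3}\le\frac{Ci}y.$$
If $k>2i$, then $\ell_j-\ell_k\ge ak^{2/3}$, and these terms contribute at most $Ci\sum_{k>2i}k^{-2}\le C$. Thus $i\le Ci/y+C$, and (12) follows.

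Now take two solutions, with gaps $d_i$ and $d_i'$, and let $\delta_i=d_i-d_i'$. Let $I$ range over the finite intervals of positive integers. Subtract the two versions of (11). By the mean value theorem,
$$\sum_{I\ni i}w_I\sum_{l\in I}\delta_l=0,\qquad i\ge1,\tag{13}$$
where $w_I=-H'(x_I)>0$ and $x_I$ lies between $\sum_Id_l$ and $\sum_Id_l'$.

By (12), $w_{\{i\}}\ge ai^{4/3}$. There are at most $r$ intervals of size $r$ containing $i$, and each has $x_I\ge ar(i+r)^{-1/3}$. Use $-H'(x)\le Cx^{-4}$ when $r\le i^{1/3}$, and $-H'(x)\le Cx^{-9}$ otherwise. The resulting bounds on $w_I$ are $Ci^{4/3}r^{-4}$ and $C(i^3r^{-9}+r^{-6})$, respectively. Summing over $r$,
$$\sum_{I\ni i}|I|\,w_I\le Ci^{4/3},\qquad\sum_{I\ni i}|I|^3w_I\le Ci^{5/3}.\tag{14}$$

For $N\ge1$ let $\eta_i=\delta_i/(N+i)$. Then $S=\sum_i i^{4/3}\eta_i^2$ is finite by (12). Multiply (13) by $\delta_i/(N+i)^2$, sum over $i$, and symmetrize in $i$ and $l$:
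$$0=\sum_Iw_I\Big\{\Big(\sum_{i\in I}\eta_i\Big)^2+\sum_{i,l\in I}\frac{(i-l)^2\eta_i\eta_l}{2(N+i)(N+l)}\Big\}.$$
With $|\eta_i|$ in place of $\eta_i$, the two terms in braces are at most $|I|\sum_I\eta_i^2$ and $|I|^3\sum_I\eta_i^2/(N+i)^2$. So (14) justifies the rearrangement. Discarding the squares with $|I|>1$ gives
$$aS\le C\sum_i\frac{i^{5/3}\eta_i^2}{(N+i)^2}\le CN^{-5/3}S,$$
with constants independent of $N$. For large $N$ this forces $S=0$. The two solutions therefore differ by a constant, which is zero by (2). □

## 3. Boundary crossing

Completing the square shows that the transition density of $Z$, from $x$ at time $s$ to $y$ at time $s+t$, is
$$T_t(x,y)\,\frac{e_{s+t}(y)}{e_s(x)},\qquad e_s(x)=\exp(sx-s^3/3).\tag{15}$$
Here "transition density" means the density of $x+Z(s+t)-Z(s)$. This is the change of measure used by Groeneboom (1989).

Let $\rho_m$ be the probability that the points $(s+kc,Z(s+kc))$, $0<k<m$, all lie above the chord joining those with $k=0$ and $k=m$. Thus $\rho_1=1$. The deviations from the chord are independent of its slope, and their law does not depend on $s$.

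Equivalently, consider $m$ independent normal variables with unit variance, whose means increase in steps of $(2c^3)^{1/2}$. Then $\rho_m$ is the probability that their non-decreasing isotonic regression is constant. For equal means this probability is the classical $1/m$; see Robertson et al. (1988).

**Theorem 3.1.** *For all $c>0$ and $m\ge1$,*
$$\rho_m=2\sqrt{\pi mc^3}\;e^{-m^3c^3/12}\sum_{j=1}^\infty e^{mc\lambda_j}.$$

**Proof.** Let $\kappa_m=T_{mc}(0,0)\rho_m$. The assertion is that
$$\kappa_m=c\sum_j\mu_j^m.\tag{16}$$
For $m=1$ this is (2). For $m\ge2$, condition on $Z(mc)=Z(0)=0$ and use (15). The factors $e_s$ cancel, and
$$\kappa_m=\int_{(0,\infty)^{m-1}}T(0,x_1)T(x_1,x_2)\cdots T(x_{m-1},0)\,dx=\langle T(\cdot,0),K^{m-2}T(\cdot,0)\rangle.$$
By Lemma 2.1, $\langle T(\cdot,0),\varphi_j\rangle=\mu_j\sqrt c$, and (16) follows. □

Since $U(x)=2c^2\sum_m me^{-mcx}$ for $\operatorname{Re}x>0$, Eq. (16) gives
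$$Q(\lambda)=2\sum_{m\ge1}mc\,\kappa_me^{-mc\lambda},\qquad\operatorname{Re}\lambda>\lambda_1.\tag{17}$$
In particular, $Q$ is analytic there and $|Q(\lambda)|\le Q(\operatorname{Re}\lambda)$.

The second probability concerns an infinite horizon. Define
$$p(s)=P\{Z(s+kc)>Z(s)\text{ for all }k\ge1\},\qquad g(s)=e^{-s^3/3}p(s).$$
Then $p$ is non-decreasing and $p(s)\to1$ as $s\to\infty$. It is positive everywhere, because $p(s)\ge P\{Z(s+c)>Z(s)\}\,p(s+c)$.

**Lemma 3.2.** *The function $g$ is continuously differentiable in $(s,c)$, and*
$$g'(s)+s^2g(s)=2\sum_{m\ge1}mc\,\kappa_m\,g(s+mc),\tag{18}$$
$$c\,\partial_cg(s)=\sum_{m\ge1}mc\,(s+\tfrac32mc)\,\kappa_m\,g(s+mc).\tag{19}$$

**Proof.** By Brownian scaling,
$$p(s)=P\{W(k)>-\alpha_k\text{ for all }k\ge1\},\qquad\alpha_k=2sc^{1/2}k+c^{3/2}k^2.$$
Let $p_M(s)$ be the same probability with $k\le M$ only. Its partial derivative with respect to $\alpha_m$ is the density of $W(m)$ at $-\alpha_m$, multiplied by the conditional probability of the other inequalities given $W(m)=-\alpha_m$. This condition corresponds to $Z(s+mc)=Z(s)$. By (15) and the Markov property, the partial derivative equals
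$$\sqrt c\;T_{mc}(0,0)\,e^{\{s^3-(s+mc)^3\}/3}\,\rho_m\,p_{M-m}(s+mc).$$
It is at most $\exp\{-\alpha_m^2/(4m)\}$. Also
$$\sqrt c\,\partial_s\alpha_m=2mc,\qquad c^{3/2}\partial_c\alpha_m=mc(s+\tfrac32mc),$$
and $0\le p_M-p\le\sum_{k>M}P\{W(k)\le-\alpha_k\}$. So $p_M$ and its derivatives in $s$ and $c$ converge locally uniformly as $M\to\infty$. The chain rule now gives (18) and (19). □

**Lemma 3.3.** *There is a function $\omega$ of period $c$, bounded away from $0$ and $\infty$, such that*
$$g(s)=\omega(s)e^{-\lambda_1s}+O(e^{-\lambda_2s})\quad\text{as }s\to-\infty.$$
*Moreover, $g(s)\le Ce^{-\lambda_1s}$ for $s\le0$, where $C$ is locally bounded in $c$.*

**Proof.** For $x\ge0$ let
$$u_s(x)=e_s(x)\,P\{x+Z(s+kc)-Z(s)>0\text{ for all }k\ge1\}.$$
Then $g(s)=u_s(0)$, and $u_s(x)=\int_0^\infty T(x,y)u_{s+c}(y)\,dy$ by (15). For $r\in(-2c,-c]$ we have $p(-2c)e_r\le u_r\le e_r$, so $\|u_r\|$ is bounded. If $s=r-mc$ with $m\ge1$, then
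$$g(s)=\langle T(\cdot,0),K^{m-1}u_r\rangle=\sqrt c\,\mu_1^m\langle\varphi_1,u_r\rangle+O(\mu_2^m).$$
Since $T>0$, the function $|\varphi_1|$ also maximizes the Rayleigh quotient. By simplicity, $\varphi_1=|\varphi_1|$. Thus $\omega(s)=\sqrt c\,e^{\lambda_1r}\langle\varphi_1,u_r\rangle$ has the stated properties.

For the last assertion, use $g(s)\le\|T(\cdot,0)\|\,\mu_1^{m-1}\|e_r\|$ when $s\le-2c$, and $p\le1$ otherwise. Note that $\lambda_1$ is continuous in $c$, because $K$ is continuous in Hilbert–Schmidt norm. □

**Theorem 3.4.** *For every $c>0$, the transform $\psi(\lambda)=\int_{\mathbb R}e^{\lambda s}g(s)\,ds$ converges for $\operatorname{Re}\lambda>\lambda_1$. It is the only solution of* (3) *in that half plane which is bounded on some vertical line and satisfies* (4). *For $b>\lambda_1$,*
$$g(s)=\frac1{2\pi i}\int_{b-i\infty}^{b+i\infty}e^{-\lambda s}\psi(\lambda)\,d\lambda,\tag{20}$$
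*and the integral converges absolutely.*

**Proof.** Let $b>\lambda_1$. By Lemma 3.3 and the bound $g(s)\le e^{-s^3/3}$, the function $(1+s^2)e^{bs}g(s)$ is in $L^1\cap L^2$. By (17), (18) and Minkowski's inequality, so is $e^{bs}g'(s)$. Hence $\psi$ is integrable on the line $\operatorname{Re}\lambda=b$, and (20) holds. The transform of (18) is
$$-\lambda\psi+\psi''=Q\psi,$$
which is (3).

For fixed $M$, the part of the transform over $s\le M$ is $O(e^{\lambda M})$ as $\lambda\to+\infty$. Since $p(s)\to1$, Laplace's method at $s=\sqrt\lambda$ gives (4).

By the Riemann–Lebesgue lemma, $\lambda\psi(\lambda)\to0$ and $\psi'(\lambda)\to0$ along every vertical line in the half plane. Let $\chi$ be a solution which is bounded on one such line. Since $Q$ is bounded there, $\chi''=O(|\lambda|)$, and then $\chi'=O(|\lambda|)$ by Taylor's formula. So the Wronskian $\psi\chi'-\psi'\chi$ tends to zero along the line. It is constant, and therefore $\chi$ is a multiple of $\psi$. Condition (4) fixes the multiple. □

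## 4. Asymptotic distributions

By Theorems 2.2, 3.1 and 3.4, both $g$ and $\rho_m$ are determined by (1)–(4). These results are now applied to the estimator. Write $G(s)=g(s)g(-s)=p(s)p(-s)$.

### 4.1. Fixed $c$

Let $x_0>0$, and let $y_n$ be the midpoint of the class containing $x_0$. The weak convergence in the next theorem is the analogue for $\hat f_n$ of Theorem 4.3 of Zhang et al. (2001) and Theorem 3.7 of Tang et al. (2012). The product form goes back to Chernoff (1964). What is new is the determination of the factor $g$.

**Theorem 4.1.** *Suppose that the non-increasing density $f$ is continuously differentiable near $x_0$, that $f'(x_0)<0$, and that*
$$h\Big\{\frac{nf'(x_0)^2}{2f(x_0)}\Big\}^{1/3}\to c\in(0,\infty).$$
*Then*
$$\Big\{\frac n{2f(x_0)|f'(x_0)|}\Big\}^{1/3}\{\hat f_n(y_n)-f(y_n)\}\Rightarrow V_c.$$
*The distribution of $V_c$ is continuous and symmetric, and*
$$P\{V_c>y\}=\sum_{k=0}^\infty G\big(y+(k+\tfrac12)c\big),\tag{21}$$
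*where $g$ is given by* (1)–(4) *and* (20). *In particular,* (5) *holds.*

**Proof.** Fix $y$. With probability one, $Z(t)-2yt$ has a unique minimizer $\tau$ on $\Lambda_c$. Then $V_c\ne y$, and $V_c>y$ exactly when $\tau<0$. Now
$$Z(t)-2yt=W(t)+(t-y)^2-y^2,$$
and the increments on the two sides of $t$ are independent. So $P\{\tau=t\}=p(t-y)p(y-t)=G(y-t)$. Summing over $t<0$ gives (21), and differencing gives (5). Symmetry follows by reversing time.

For the convergence, let $L_n=\{2f(x_0)/(nf'(x_0)^2)\}^{1/3}$ and $c_n=h/L_n$. For $y_n+L_nt\ge0$ let
$$Z_n(t)=-\frac{2\{F_n(y_n+L_nt)-F_n(y_n)-f(y_n)L_nt\}}{|f'(x_0)|L_n^2}.$$
The normalized error is $-V^{(n)}$, where $2V^{(n)}$ is the slope at $0$ of the GCM of $Z_n$ restricted to $\Lambda_{c_n}$. By Taylor's formula and the central limit theorem, the finite dimensional distributions of $Z_n(c_n(k+\frac12))$, $k\in\mathbb Z$, converge to those of $Z(c(k+\frac12))$.

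Take $\varepsilon>0$ small and $n$ large. For $|t|\le\varepsilon/L_n$ we have $EZ_n(t)\ge t^2/2$ and $\operatorname{Var}Z_n(t)\le C|t|$. By Chebyshev's inequality, for large $M$,
$$\sum_{t\in\Lambda_{c_n},\ M<|t|\le\varepsilon/L_n}P\{Z_n(t)-2yt\le M\}\le CM^{-2}.$$
For $|t|>\varepsilon/L_n$, convexity gives $EZ_n(t)\ge\varepsilon|t|/(2L_n)$. On the other hand, $\sup_t|Z_n(t)-EZ_n(t)|=o_P(L_n^{-2})$ by the Glivenko–Cantelli theorem. Since $Z_n(c_n/2)=O_P(1)$, the minimizers of $Z_n(t)-2yt$ on $\Lambda_{c_n}$ are $O_P(1)$.

It follows that $P\{V^{(n)}>y\}\to P\{\tau<0\}$ for every $y$. Hence $-V^{(n)}\Rightarrow-V_c$, which has the same law as $V_c$. □

At $x_0$ itself, the limit is $V_c+\alpha c$ along any subsequence for which $(x_0-y_n)/h\to\alpha$. If $\alpha$ is taken uniform on $(-\frac12,\frac12)$ and independent of $V_c$, then $V_c+\alpha c$ has density $G/c$ by (5).

**Corollary 4.2.** *Let $c>0$. For real $\theta\ne0$ and $b>\lambda_1+|\theta|$,*
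$$Ee^{\theta V_c}=\frac{\theta}{4\pi i\,\sinh(c\theta/2)}\int_{b-i\infty}^{b+i\infty}\psi(\lambda)\psi(\lambda+\theta)\,d\lambda.$$
*With $\omega$ as in Lemma* 3.3,
$$P\{V_c>s-c/2\}\sim G(s)\sim\omega(-s)\exp(\lambda_1s-s^3/3)\quad\text{as }s\to\infty.$$

**Proof.** By (5), $\int e^{\theta s}G(s)\,ds=2\theta^{-1}\sinh(c\theta/2)\,Ee^{\theta V_c}$. Substitute (20) for $g(-s)$ and use Fubini's theorem. The second assertion follows from (21), Lemma 3.3 and $p(s)\to1$. □

The same calculation with $\theta=0$ gives
$$\frac1{2\pi i}\int_{b-i\infty}^{b+i\infty}\psi(\lambda)^2\,d\lambda=c.\tag{22}$$

The law of the whole GCM is also determined. The factorization below is that of Martin and Piasecki (1994) and Frachebourg et al. (2000). Its two ingredients, $\rho_m$ and $p(s)=e^{s^3/3}g(s)$, are now known for every $c$.

**Corollary 4.3.** *Let $t_0<\dots<t_r$ be points of $\Lambda_c$, with $t_i-t_{i-1}=m_ic$. On the event that they are consecutive vertices of the GCM, let $2y_1<\dots<2y_r$ be the slopes between them. On this event $(y_1,\dots,y_r)$ has the sub-probability density*
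$$p(y_1-t_0)\,p(t_r-y_r)\prod_{i=1}^r\rho_{m_i}\sqrt{\frac{m_ic}\pi}\exp\Big\{-m_ic\Big(y_i-\frac{t_{i-1}+t_i}2\Big)^2\Big\},$$
*where $\rho_m$ and $p$ are given by Theorems* 3.1 *and* 3.4.

**Proof.** Half the slope of the $i$th chord is normal with mean $(t_{i-1}+t_i)/2$ and variance $1/(2m_ic)$. The slopes, the deviations from the chords, and the increments on the two sides of $[t_0,t_r]$ are all independent. Given increasing slopes, the lattice points must lie above each chord and above the outward extensions of the first and last chords. These events have probabilities $\rho_{m_i}$, $p(y_1-t_0)$ and $p(t_r-y_r)$. □

### 4.2. Varying $c$

The distributions for different widths are connected by a closed system of differential equations. Primes denote derivatives in $\lambda$.

**Theorem 4.4.** *For $c>0$ and $\operatorname{Re}\lambda>\lambda_1(c)$,*
$$c\,\partial_cQ=-\tfrac14Q'''+\tfrac32QQ'+\lambda Q'+\tfrac12Q,\qquad c\,\partial_c\psi=\tfrac12Q\psi'-\tfrac14Q'\psi.\tag{23}$$
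*In the variables $x=\lambda/\sqrt c$ and $t=c^{-3/2}/6$, the function $q=c\{\lambda+Q(\lambda)\}$ therefore satisfies the KdV equation*
$$q_t=q_{xxx}-6qq_x.$$

**Proof.** By scaling,
$$\rho_m=P\{W(k)-kW(m)/m>c^{3/2}k(m-k)\text{ for }0<k<m\}.$$
As in Lemma 3.2, the partial derivative with respect to the $k$th boundary value is $-\sqrt c\,\kappa_k\kappa_{m-k}/T_{mc}(0,0)$. Since $\kappa_m=T_{mc}(0,0)\rho_m$,
$$c\,\partial_c\kappa_m=\Big(\frac{m^3c^3}4-\frac12\Big)\kappa_m-\frac32c^2\sum_{k=1}^{m-1}k(m-k)\kappa_k\kappa_{m-k}.$$
Let $R(\lambda)=\sum_m\kappa_me^{-mc\lambda}$. This series may be differentiated termwise, because $\kappa_m\le\kappa_1\mu_1^{m-1}$ and $\lambda_1$ is continuous in $c$. Thus
$$c\,\partial_cR=-\tfrac14R'''-\tfrac12R-\tfrac32(R')^2+\lambda R'.$$
Since $Q=-2R'$ by (17), differentiation in $\lambda$ gives the first equation in (23).

For the second, write the coefficient in (19) as $mc(s+mc)+\frac12m^2c^2$ and take transforms. The locally uniform bound in Lemma 3.3 justifies differentiation under the integral.

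Finally, let $Y=\lambda+Q$. The first equation in (23) can be written
$$c\,\partial_cY+Y+\tfrac12\lambda Y'=-\tfrac14Y'''+\tfrac32YY'.$$
Multiplied by $c$, its left side is $-\frac32tq_t$ and its right side is $6t(-\frac14q_{xxx}+\frac32qq_x)$. This is the KdV equation. □

There is a connection with random matrices. We have $Q=-2(\log D)''$, where $D(\lambda)=\det(I-e^{-c\lambda}AA^*)$. This is the Fredholm determinant of the Airy kernel with weight $e^{c(\xi-\lambda)}$. For weights with values in $[0,1]$, such determinants were linked to an integro-differential Painlevé equation by Amir et al. (2011). Cafasso et al. (2021) derived the KdV equation and its Lax pair for them, and (3) and (23) have the form found there. Here the weight is unbounded, and $D$ vanishes at the $\lambda_j$.

### 4.3. $c\to0$

Let $a_1>a_2>\cdots$ be the zeros of $\mathrm{Ai}$.

**Theorem 4.5.** *Each $\lambda_j(c)$ is strictly increasing in $c$. As $c\downarrow0$, $\lambda_j(c)\to a_j$ and*
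$$c^{-1/2}\psi(\lambda)\to1/\mathrm{Ai}(\lambda)$$
*locally uniformly in $\operatorname{Re}\lambda>a_1$.*

**Proof.** For a real unit vector $\varphi$, the function $\tilde\varphi^2$ is a probability density. So
$$c^{-1}\log\langle\varphi,K\varphi\rangle=c^{-1}\log\int e^{c\xi}\tilde\varphi(\xi)^2\,d\xi$$
is strictly increasing in $c$, by Jensen's inequality. The max–min principle gives the first assertion.

Given that $W$ goes from $x$ to $y$ in time $c$, its integral is normal with mean $c(x+y)/2$ and variance $c^3/6$. So $T(x,y)$ is the transition density of $W$ multiplied by the conditional mean of $\exp(-\int W)$. Fix $t>0$, and let $\beta$ be the bridge of $W$ on $[0,t]$. For $c=t/m$, the trace of $K^m$ is
$$\sum_je^{t\lambda_j(t/m)}=\frac1{\sqrt{4\pi t}}\int_0^\infty E\Big[e^{-\int_0^t(x+\beta(u))du};\ x+\beta(kt/m)>0\text{ for all }k\Big]dx.$$
Let $m\to\infty$ through powers of two. By dominated convergence, the left side tends to $\sum_je^{t\lambda_j(0+)}$. By the Feynman–Kac formula, the right side tends to the trace of the semigroup of $d^2/dx^2-x$ on $(0,\infty)$ with absorption at $0$. That trace is $\sum_je^{ta_j}$. Since $t$ is arbitrary, $\lambda_j(0+)=a_j$.

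For $\operatorname{Re}x>0$ we have $|U(x)|\le2(\operatorname{Re}x)^{-2}$. Also $\lambda_j(c)\le\lambda_j(c_0)\le C-aj^{2/3}$ for $c\le c_0$, by (12). So, locally uniformly in $\operatorname{Re}\lambda>a_1$,
$$Q(\lambda)\to Q_0(\lambda)=2\sum_j(\lambda-a_j)^{-2}=-2(\log\mathrm{Ai})''(\lambda),$$
where the last equality is Hadamard's factorization. Since $\mathrm{Ai}''=\lambda\mathrm{Ai}$, the function $1/\mathrm{Ai}$ solves $\chi''=(\lambda+Q_0)\chi$. It decays exponentially on vertical lines, and so does its derivative.

Fix $b>a_1$, and for small $c$ let $\chi_c=\psi/\psi(b)$. The fundamental solutions of (3) at $b$ converge as $c\to0$. Since $\chi_c(b)=1$ and $\chi_c$ is positive on both sides of $b$, the derivative $\chi_c'(b)$ stays bounded. So every sequence $c\to0$ has a subsequence along which $\chi_c$ converges locally uniformly to a solution of the limiting equation. That solution is bounded by one on $\operatorname{Re}\lambda=b$. By the Wronskian argument in Theorem 3.4, it is $\mathrm{Ai}(b)/\mathrm{Ai}$.

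On the same line,
$$|\lambda+Q(\lambda)|\,|\chi_c(\lambda)|=|\chi_c''(\lambda)|\le\chi_c''(b)=b+Q(b),$$
and $|Q(\lambda)|\le Q(b)$. Hence $|\chi_c(\lambda)|\le C/(1+|\lambda|)$, uniformly for small $c$. By (22) and dominated convergence,
$$\frac c{\psi(b)^2}\to\frac{\mathrm{Ai}(b)^2}{2\pi i}\int_{b-i\infty}^{b+i\infty}\frac{d\lambda}{\mathrm{Ai}(\lambda)^2}=\mathrm{Ai}(b)^2.$$
The last step uses $(\pi\mathrm{Bi}/\mathrm{Ai})'=\mathrm{Ai}^{-2}$ and $\mathrm{Bi}/\mathrm{Ai}\to\pm i$ as $\lambda\to b\pm i\infty$. Thus $c^{-1/2}\psi(b)\to1/\mathrm{Ai}(b)$, which completes the proof. □

The formula of Groeneboom (1989) and Daniels and Skyrme (1985) is therefore the limiting case of (1)–(5), with $U(x)=2/x^2$ and $\lambda_j=a_j$. For every finite $c$ the tails of $V_c$ are of the same cubic exponential order as those of Chernoff's distribution. By Corollary 4.2 and Theorem 4.5, the far tails of the density $G/c$ become strictly heavier whenever the classes are widened.

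## References

Airault, H., McKean, H.P., Moser, J., 1977. Rational and elliptic solutions of the Korteweg–de Vries equation and a related many-body problem. Comm. Pure Appl. Math. 30, 95–148.

Amir, G., Corwin, I., Quastel, J., 2011. Probability distribution of the free energy of the continuum directed random polymer in 1+1 dimensions. Comm. Pure Appl. Math. 64, 466–537.

Cafasso, M., Claeys, T., Ruzza, G., 2021. Airy kernel determinant solutions to the KdV equation and integro-differential Painlevé equations. Comm. Math. Phys. 386, 1107–1153.

Chernoff, H., 1964. Estimation of the mode. Ann. Inst. Statist. Math. 16, 31–41.

Daniels, H.E., Skyrme, T.H.R., 1985. The maximum of a random walk whose mean path has a maximum. Adv. Appl. Probab. 17, 85–99.

Frachebourg, L., Martin, Ph.A., Piasecki, J., 2000. Ballistic aggregation: a solvable model of irreversible many particles dynamics. Physica A 279, 69–99.

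Grenander, U., 1956. On the theory of mortality measurement, Part II. Skand. Aktuarietidskr. 39, 125–153.

Groeneboom, P., 1989. Brownian motion with a parabolic drift and Airy functions. Probab. Theory Related Fields 81, 79–109.

Kazhdan, D., Kostant, B., Sternberg, S., 1978. Hamiltonian group actions and dynamical systems of Calogero type. Comm. Pure Appl. Math. 31, 481–507.

Martin, Ph.A., Piasecki, J., 1994. One-dimensional ballistic aggregation: rigorous long-time estimates. J. Statist. Phys. 76, 447–476.

Okounkov, A., 2002. Generating functions for intersection numbers on moduli spaces of curves. Internat. Math. Res. Notices 2002, 933–957.

Prakasa Rao, B.L.S., 1969. Estimation of a unimodal density. Sankhyā A 31, 23–36.

Robertson, T., Wright, F.T., Dykstra, R.L., 1988. Order Restricted Statistical Inference. Wiley, New York.

Tang, R., Banerjee, M., Kosorok, M.R., 2012. Likelihood based inference for current status data on a grid: a boundary phenomenon and an adaptive inference procedure. Ann. Statist. 40, 45–72.

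Zhang, R., Kim, J., Woodroofe, M., 2001. Asymptotic analysis of isotonic estimation for grouped data. J. Statist. Plann. Inference 98, 107–117.
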